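# THE SPECTRAL BIAS OF RELU NETWORKS IS A GRAPH FREQUENCY BIAS ON EVERY SAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an arbitrary finite sample we construct a weighted graph whose frequencies describe the order in which wide ReLU networks learn. Let the sample have Assouad dimension $m$, let $0<\gamma<2/(m+1)$, and let $\Theta$ be a centered ReLU tangent kernel, for instance that of a network of any fixed depth on spherical data. The Laplacian $L$ of our graph satisfies $\Theta^{-\gamma}\preceq CL$, and the reverse inequality holds on average over the top $K$ eigenvectors of $\Theta$, for every $K$. The two quadratic forms are therefore equivalent on a subspace that contains all but an $\varepsilon$ fraction of every leading eigenspace. No density, manifold or separation hypothesis is made, and the constants depend neither on the sample size $n$ nor on the ambient dimension. The result is sharp in two ways: in general no graph removes the exceptional modes, and no graph works for $2/(m+1)\le\gamma\le 1$ when $m>1$. As a consequence, one ReLU layer of width $O(K\log(en/K))$, found in polynomial time, covers the $K$ lowest eigenvectors of $L$. For ordinary neighborhood graphs on regular samples, width $O(K)$ suffices.

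## 1. Setting and notation

Let $X=\{x_1,\dots,x_n\}\subset\mathbb R^d$ consist of $n\ge2$ distinct points. Vectors in $\mathbb R^n$ are functions on $X$, and $J=I-\mathbf 1\mathbf 1^\top/n$. If $T\succeq0$ has kernel $\mathrm{span}(\mathbf 1)$, its powers are taken on $\mathbf 1^\perp$ and annihilate $\mathbf 1$. For $0\le\beta\le1$ the map $T\mapsto T^{-\beta}$ is order reversing and operator convex [2, Ch. V], and Hölder's inequality gives

$$f^\top T^{-\beta}f\le\|f\|^{2-2\beta}\,(f^\top T^{-1}f)^\beta.\tag{1}$$

**Definition 1.1** (Dimension)**.** Let $m,A\ge1$. The sample has *dimension* $(m,A)$ if, for all $0<r\le R$, every $r$-separated subset of $X$ lying in a ball of radius $R$ has at most $A(R/r)^m$ points.

Every sample has dimension $(d,3^d)$. All finite subsets of a fixed compact smooth $m$-dimensional submanifold have dimension $(m,A)$ with a common $A$, however unevenly they are distributed.

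**Kernel.** Put $\Gamma=\Gamma_X=-\frac12J\,(|x_i-x_j|)_{ij}\,J$. The *gate* $h_{w,b}(x)=\mathbb 1[\langle w,x\rangle>b]$ is the derivative of a ReLU neuron with respect to its bias. Since $\int(h_{w,b}(x)-h_{w,b}(y))^2db=|\langle w,x-y\rangle|$, a standard Gaussian $w$ satisfies

$$\Gamma_w:=\int_{\mathbb R} Jh_{w,b}h_{w,b}^\top J\,db=-\tfrac12J\,\big(|\langle w,x_i-x_j\rangle|\big)_{ij}\,J,\qquad \mathbb E\,\Gamma_w=\sqrt{2/\pi}\;\Gamma.\tag{2}$$

For almost every $w$ the gates span $\mathbb R^n$, so $\Gamma$ is positive definite on $\mathbf 1^\perp$.

**Definition 1.2** (ReLU kernel)**.** A symmetric matrix $\Theta$ is a *ReLU kernel* with constant $\kappa$ if $\kappa^{-1}\Gamma\preceq\Theta\preceq\kappa\Gamma$. We write $v_1=\mathbf 1/\sqrt n,v_2,\dots,v_n$ for an orthonormal eigenbasis and $\mu_2\ge\dots\ge\mu_n>0$ for the nonzero eigenvalues. Set $V_K=\mathrm{span}(v_1,\dots,v_K)$.

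Centering corresponds to fitting the output bias exactly. In the kernel regime [3] the residual of gradient flow then decays at rate $\mu_j$ along $v_j$, so $V_K$ is what the network learns first.

**Example 1.3** (Tangent kernels of any depth)**.** By (2), $\Gamma$ is the centered tangent kernel of the biases of a layer with uniformly distributed hyperplanes. Now let $X$ lie on the unit sphere. The tangent kernel of a network with $p$ hidden layers and bias parameter $\beta>0$ is $T_p(\langle x,y\rangle)$, where

$$T_0(u)=u+\beta^2,\qquad T_p(u)=a_1^{\circ p}(u)+T_{p-1}(u)\,a_0\big(a_1^{\circ(p-1)}(u)\big)+\beta^2,$$

with $a_0(u)=\frac12+\frac1\pi\arcsin u$ and $a_1(u)=ua_0(u)+\frac1\pi\sqrt{1-u^2}$ [4, 5].

Chen and Xu prove that the $j$-th Maclaurin coefficient of $T_p$ is $O(j^{-3/2})$ [5, Thm. 8]. Both $a_0$ and $a_1$ have nonnegative coefficients, so $T_p$ dominates $2^{1-p}(u+\beta^2)a_0(u)$ coefficientwise. This gives a matching lower bound for all $j\ge1$. The coefficients of $-\frac12|x-y|=-\sqrt{(1-u)/2}$ have the same order for $j\ge1$. By the Schur product theorem, $J\,(T_p(\langle x_i,x_j\rangle))_{ij}\,J$ is a ReLU kernel whose constant depends only on $p$ and $\beta$.

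**Coverage.** We use the vocabulary of Ryan [1]. A graph Laplacian $L$, always with nonnegative weights $w_{ij}$, has energy $E(f)^2=f^\top Lf=\sum_{i<j}w_{ij}(f_i-f_j)^2$ and eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. The columns of $U_K$ are its first $K$ orthonormal eigenvectors. For a feature matrix or subspace $Z$ with orthogonal projector $\Pi_Z$, the coverage gap and the captured count are

$$s_K(Z)=\|(I-\Pi_Z)U_K\|_2,\qquad N_K(Z)=\|\Pi_ZU_K\|_F^2 .$$

For a ReLU layer, $Z$ consists of $\mathbf 1$ and the outputs of the neurons on $X$.

**Constants.** Until Section 5.2, $X$ has dimension $(m,A)$ and

$$0<\gamma<\frac2{m+1}.\tag{3}$$

The letters $C,c$ denote positive constants depending only on $m,A,\gamma,\kappa$.

Ryan asks how the graph should be chosen, given that the network has to cover its low eigenvectors, and how the neurons can be found [1, Remark 6.1]. Our main results, Theorems 3.3 and 4.3, identify a graph that matches the network. Theorem 5.2 finds the neurons.

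## 2. Preliminaries

Let $r_k=4^k$ for $k\in\mathbb Z$. Put $Y_k=X$ when $r_k/3$ is at most the smallest distance in $X$. For larger $k$, let $Y_k$ be a maximal $r_k/3$-separated subset of $Y_{k-1}$, and send each point of $Y_{k-1}$ to a nearest point of $Y_k$. The composite map $X\to Y_k$ moves points by less than $4r_k/9$. Its fibers are the *cells* of level $k$, and they form nested partitions $\mathcal D_k$, as in [6]. They have three properties.

- Each cell of level $k$ has diameter at most $r_k$.
- A ball of radius $\Lambda r_k$ meets at most $C(1+\Lambda)^m$ cells of level $k$, by Definition 1.1.
- The cell of $y\in Y_k$ contains every sample within $r_k/18$ of $y$, because the image of such a sample in $Y_{k-1}$ is at distance less than $r_k/6$ from $y$.

Cells of different levels are regarded as different. For $Q\in\mathcal D_k$ write $r_Q=r_k$ and $\tau(Q)=|Q|\,r_Q$. Let $\hat Q$ be the parent of $Q$, and let $f_Q$ be the mean of $f$ on $Q$.

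**Definition 2.1** (The graph)**.** A *link* is a pair $e=\{P,Q\}$ of distinct cells of the same level $k$ with $\mathrm{dist}(P,Q)\le4r_k$. Put $r_e=r_k$, $n_e=\min(|P|,|Q|)$ and $\tau_e=n_er_e$. Each link contributes a complete bipartite graph of total weight $n_e\tau_e^{-\gamma}$:

$$E(f)^2=\sum_e n_e\tau_e^{-\gamma}\,\Delta_e(f)^2,\qquad \Delta_e(f)^2=\frac1{|P||Q|}\sum_{x\in P,\;y\in Q}(f(x)-f(y))^2.\tag{4}$$

From now on $L$, $E$, $\lambda_K$ and $U_K$ refer to this graph. Siblings are linked, so the graph is connected. Each cell has at most $C$ children and lies in at most $C$ links. A link is determined by its level and two points of $Y_k$ at distance between $r_k/3$ and $6r_k$, so there are $O(n^2)$ links.

**Lemma 2.2** (Distant cells)**.** *Put $D(P,Q)=\min(|P|,|Q|)^{1-\gamma}r_P^{-\gamma}(f_P-f_Q)^2$. Then $\sum_PD(P,\hat P)\le2E(f)^2$, and for every integer $l\ge0$,*

$$\sum_k\ \sum_{\substack{P,Q\in\mathcal D_k\\ \mathrm{dist}(P,Q)\le4^lr_k}}D(P,Q)\le C\,4^{(2m+2)l}E(f)^2 .$$

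*Proof.* If $e=\{P,Q\}$ is a link, then $D(P,Q)\le n_e\tau_e^{-\gamma}\Delta_e(f)^2$ by Jensen's inequality. Likewise $(f_P-f_{\hat P})^2\le\sum_{P'}\frac{|P'|}{|\hat P|}(f_P-f_{P'})^2$, summed over the siblings of $P$. Since $|P|^{1-\gamma}|P'|/|\hat P|\le\min(|P|,|P'|)^{1-\gamma}$, the first claim follows.

For the second, join $P$ to $Q$ through their ancestors of level $k+l$, which are equal or linked. This chain has at most $2l+1$ steps. The coefficient in $D(P,Q)$ is at most $4^{\gamma l}$ times the coefficient in the $D$-term of any step. A given step is used for at most $l+1$ values of $k$, and for at most $C4^{2ml}$ pairs at each of them. By Cauchy–Schwarz the sum is at most $C(l+1)^24^{(2m+\gamma)l}E(f)^2$. □

**Lemma 2.3** (Bumps)**.** *For a cell $P$ let $\psi=(1-\mathrm{dist}(\cdot,P)/r_P)_+$ and $h=\psi^{1/\gamma}$. Then $E(h)^2\le C\tau(P)^{-\gamma}\|h\|^2$.*

*Proof.* The mean value theorem gives

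$$(h(x)-h(y))^2\le\gamma^{-2}\big(h(x)^{2-2\gamma}+h(y)^{2-2\gamma}\big)(\psi(x)-\psi(y))^2.$$

By Jensen's inequality, $|Q|^{1-\gamma}(h^{2-2\gamma})_Q\le\|h\mathbb 1_Q\|^{2-2\gamma}$ for every cell $Q$. At most $C(1+r_P/r_k)^m$ cells of level $k$ meet the support of $h$. Hölder's inequality over these cells yields

$$E(h)^2\le C\|h\|^{2-2\gamma}\sum_kr_k^{-\gamma}\min(1,r_k/r_P)^2(1+r_P/r_k)^{m\gamma}\le C\|h\|^{2-2\gamma}r_P^{-\gamma},$$

where the series converges by (3). Finally, $\|h\|^2\ge|P|$. □

**Lemma 2.4** (Centers)**.** *For $2\le K\le n$ there are $0<t\le C\lambda_K^{-1/\gamma}$ and a nonempty $S\subseteq X$ with $|S|<K$ such that every cell satisfies*

$$\tau(Q)>t\ \Longrightarrow\ \mathrm{dist}(Q,S)\le3r_Q.\tag{5}$$

*Proof.* We use a Vitali-type selection, as in [7]. Given $t$, the cells with $\tau(Q)>t$ have $r_Q>t/n$, so they can be scanned in order of increasing level. Select a cell if the support of its bump is disjoint from those of the cells already selected, and put one point of each selected cell in $S$. Every scanned $Q$ is within $2r_Q$ of a selected cell of no higher level. This gives (5).

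Each edge touches at most two of the selected supports. By Lemma 2.3 the Rayleigh quotient is at most $C_1t^{-\gamma}$ on the span of the selected bumps, so $\lambda_{|S|}\le C_1t^{-\gamma}$. The choice $t^\gamma=2C_1/\lambda_K$ forces $|S|<K$. □

**Lemma 2.5** (Spectral tail)**.** *If $\Theta=\Gamma$ and $\emptyset\neq S\subseteq X$, then $\sum_{j>|S|}\mu_j\le\sum_x\mathrm{dist}(x,S)$.*

*Proof.* Partition $X$ according to the nearest point of $S$, and let $\Pi$ project onto the vectors that are constant on each part. Then $\Pi$ has rank $|S|$ and fixes $\mathbf 1$, so the tail is at most $\mathrm{tr}((I-\Pi)\Gamma)$. This trace is the sum of squared distances from the vectors $\Gamma^{1/2}e_x$ to the centroids of their parts. Replacing centroids by the vectors of the centers cannot decrease it, and $\|\Gamma^{1/2}(e_x-e_s)\|^2=|x-s|$. □

## 3. Low frequencies are learned first

We show that small energy implies a small value of $f^\top\Theta^{-\gamma}f$. The sample is projected at random into a space of bounded dimension, where $f$ is expanded in smooth localized functions.

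Let $M=\lceil8m\rceil+12$, and let $G$ be an $M\times d$ standard Gaussian matrix. It is almost surely injective on $X$. Fix a smooth $\phi\ge0$ supported in $[-1,1]^M$ whose integer translates sum to $1$, and put $\phi_{k,z}(y)=\phi(y/r_k-z)$ for $z\in\mathbb Z^M$.

An *atom* of level $k$ is a nonzero product $\psi_a=\phi_{k,z}\phi_{k+1,z'}$. Put $r_a=r_k$ and $n_a=\#\{x\in X:\psi_a(Gx)\ne0\}$. An atom of level $k$ is supported in a cube of side $2r_k$, and every such cube meets the supports of at most $C$ atoms of that level.

**Lemma 3.1** (Sums of atoms)**.** *If $G$ is injective on $X$ and $f(x)=\sum_ac_a\psi_a(Gx)$ is a finite sum, then*

$$f^\top\Gamma_{GX}^{-\gamma}f\le C\sum_ac_a^2\,n_a^{1-\gamma}r_a^{-\gamma}.$$

*Proof.* Write $T=\Gamma_{GX}$, $s=(M+1)/2$ and $\|F\|_q^2=\int|\xi|^{2q}|\hat F(\xi)|^2d\xi$. The identity $|y|=c\int(1-\cos\langle\xi,y\rangle)|\xi|^{-M-1}d\xi$ shows that, for $\zeta\perp\mathbf 1$,

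$$\zeta^\top T\zeta=c\int\Big|\sum_x\zeta(x)e^{i\langle\xi,Gx\rangle}\Big|^2|\xi|^{-2s}d\xi.$$

By Fourier inversion and Cauchy–Schwarz, the vector $u=F\circ G$ therefore satisfies $u^\top T^{-1}u\le C\|F\|_s^2$ for every $F\in C_c^\infty(\mathbb R^M)$.

Discard the atoms with $n_a=0$. Let $F_{jk}=\sum c_a\psi_a$ and $\alpha_{jk}^2=(2^j/r_k)\sum c_a^2$, where both sums run over the atoms of level $k$ with $2^j\le n_ar_a<2^{j+1}$. Put $f_{jk}=F_{jk}\circ G$, $f_j=\sum_kf_{jk}$ and $\alpha_j^2=\sum_k\alpha_{jk}^2$.

Let $k\le k'$. Scaling and bounded overlap give $\|F_{jk}\|_q\le C2^{-j/2}r_k^{s-q}\alpha_{jk}$ for the integers $q=0$ and $q=2s$. Hence

$$|\langle F_{jk},F_{jk'}\rangle_s|\le\|F_{jk}\|_0\|F_{jk'}\|_{2s}\le C2^{-j}(r_k/r_{k'})^s\alpha_{jk}\alpha_{jk'}.$$

Next, let $n_{ab}$ count the samples at which an atom $a$ of $F_{jk}$ and an atom $b$ of $F_{jk'}$ are both nonzero. Both $\sum_an_{ab}$ and $\sum_bn_{ab}$ are at most $C\max_bn_b\le C2^j/r_{k'}$. Schur's test gives

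$$|\langle f_{jk},f_{jk'}\rangle|\le C(r_k/r_{k'})^{1/2}\alpha_{jk}\alpha_{jk'}.$$

Summing over $k$ and $k'$, we obtain $f_j^\top T^{-1}f_j\le C2^{-j}\alpha_j^2$ and $\|f_j\|^2\le C\alpha_j^2$. By (1), $f_j^\top T^{-\beta}f_j\le C2^{-\beta j}\alpha_j^2$ for $0\le\beta\le1$.

Let $\delta=\min(\gamma,1-\gamma)$ and $j\le j'$. Taking $\beta=\gamma-\delta$ for $f_j$ and $\beta=\gamma+\delta$ for $f_{j'}$, Cauchy–Schwarz gives

$$|f_j^\top T^{-\gamma}f_{j'}|\le C2^{-\delta(j'-j)/2}\,(2^{-\gamma j/2}\alpha_j)(2^{-\gamma j'/2}\alpha_{j'}).$$

Thus $f^\top T^{-\gamma}f\le C\sum_j2^{-\gamma j}\alpha_j^2$, which implies the claim. □

Say that $P\in\mathcal D_k$ *sees* $z$ if $\phi_{k,z}(Gx)\ne0$ for some $x\in P$. For $P,Q\in\mathcal D_k$, let $\nu(P,Q)$ be the number of $z$ seen by both.

**Lemma 3.2** (Collisions)**.** $\mathbb E\,\nu(P,Q)\le C\,(1+\mathrm{dist}(P,Q)/r_k)^{-M/4}$.

*Proof.* Rescale so that $r_k=1$, and let $\delta_P=\mathrm{diam}(GP)$. For $\epsilon\le1$ the $\epsilon$-covering number of $P$ is at most $A\epsilon^{-m}$. Dudley's inequality and Gaussian concentration [8], applied to each row of $G$, bound every moment of $\delta_P$ in terms of $m$, $A$ and its order. Since $\nu(P,Q)\le(3+\delta_P)^M$, we have $\mathbb E\,\nu(P,Q)^2\le C$.

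Suppose $\Lambda=\mathrm{dist}(P,Q)\ge1$, and fix $x\in P$ and $y\in Q$. If $\nu(P,Q)>0$, then $|G(x-y)|\le W:=\delta_P+\delta_Q+2\sqrt M$. This event has probability at most

$$\Pr(W>\sqrt\Lambda)+\Pr\big(|G(x-y)|\le\sqrt\Lambda\big)\le C\Lambda^{-M/2}.$$

Cauchy–Schwarz finishes the proof. □

**Theorem 3.3** (The graph dominates the kernel)**.** *Every ReLU kernel satisfies*

$$\Theta^{-\gamma}\preceq CL .$$

*In particular, for every target $f$ and time $T>0$, the residual of kernel gradient flow satisfies $\|e^{-T\Theta}Jf\|^2\le CT^{-\gamma}E(f)^2$.*

*Proof.* We have $\Theta^{-\gamma}\preceq\kappa^\gamma\Gamma^{-\gamma}$ and $\mathbb E\,\Gamma_{GX}=c\,\Gamma$. By operator convexity it suffices to show that $\mathbb E\,f^\top\Gamma_{GX}^{-\gamma}f\le CE(f)^2$.

Fix $G$, injective on $X$. Among the cells of level $k$ that see $z$, let $Q(k,z)$ be one of *largest cardinality*. Indices seen by no cell are omitted. Put

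$$F_k(x)=\sum_z\phi_{k,z}(Gx)\,f_{Q(k,z)}.$$

For very negative $k$ we have $F_k=f$, and for large $k$ the vector $F_k$ is constant. So, up to a constant, $f$ is the finite sum of the differences

$$F_k(x)-F_{k+1}(x)=\sum_{z,z'}\big(f_{Q(k,z)}-f_{Q(k+1,z')}\big)\,(\phi_{k,z}\phi_{k+1,z'})(Gx).$$

Consider one atom $a$, with coefficient $c_a=f_Q-f_{Q'}$, where $Q=Q(k,z)$ and $Q'=Q(k+1,z')$. Let $P$ range over the cells of level $k$ on which $\psi_a\circ G$ is not identically zero. Then $n_a^{1-\gamma}\le\sum_P|P|^{1-\gamma}$. Each such $P$ sees $z$, and $\hat P$ sees $z'$, so $|P|\le|Q|$ and $|P|\le|\hat P|\le|Q'|$. Therefore

$$c_a^2n_a^{1-\gamma}r_a^{-\gamma}\le C\sum_P\big(D(P,Q)+D(P,\hat P)+D(\hat P,Q')\big).$$

Each $z$ forms an atom with at most $C$ indices $z'$, and conversely. Lemma 3.1 now gives

$$f^\top\Gamma_{GX}^{-\gamma}f\le C\sum_k\sum_{P,Q\in\mathcal D_k}\nu(P,Q)D(P,Q)+C\sum_P\nu(P,P)D(P,\hat P).$$

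Only $\nu$ depends on $G$ on the right. Since $M/4\ge2m+3$, Lemmas 3.2 and 2.2 bound the expectation by $C\sum_{l\ge0}4^{-l}E(f)^2$. The last assertion follows from $e^{-2u}\le u^{-\gamma}$. □

**Remark 3.4.** Lemma 3.1 combines the smooth atoms of [9] with the $J$-method of interpolation [10]. Lemma 3.2 follows the analysis of random projections of doubling sets in [11], and the links resemble the pair decompositions of [12]. Grouping atoms by $n_ar_a$ and taking coefficients from the largest visible cell is what removes all assumptions on the density.

## 4. What is learned first has low frequency

The inequality $L\preceq C\Theta^{-\gamma}$ is false in general (Theorem 5.4). We prove that it holds on average over every leading eigenspace.

Let $t$ and $S$ satisfy (5). Call a cell *heavy* if $\tau(Q)>t$ and *light* otherwise. Parents of heavy cells are heavy. By (3) we may fix $\eta\in(0,1)$, depending only on $m$ and $\gamma$, with $\eta>\gamma(m+1)-1$. Write $Q\le P$ if $Q$ is $P$ or a descendant of $P$, and put

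$$\omega(Q)=\min\big(1,\tau(Q)/t\big)^{1-\gamma},\qquad b(P)=\sum_{Q\le P}\omega(Q)\,(r_Q/r_P)^\eta.$$

**Lemma 4.1** (Few cells are overloaded)**.** *There are numbers $b'(P)\ge0$ with $b(P)\le C+b'(P)$ for all cells $P$ and $\sum_Pb'(P)\le C|S|$.*

*Proof.* Let $P$ be light. It has at most $C4^{mi}$ descendants $i$ levels down, and their values of $\tau$ sum to $4^{-i}\tau(P)\le4^{-i}t$. By Hölder's inequality their weights $\omega$ sum to at most $C4^{i(\gamma(m+1)-1)}$. The choice of $\eta$ gives $b(P)\le C$.

Let $P$ be heavy. Every light $Q\le P$ satisfies $Q\le Q'$ for a light child $Q'$ of some heavy cell $H\le P$. By the first case,

$$b(P)\le C\sum_{H\le P,\ H\text{ heavy}}(r_H/r_P)^\eta.$$

Order $S$ by farthest-point traversal. Let $\epsilon_s$ be the distance from $s$ to its predecessors, with $\epsilon_s=\infty$ for the first point. For every $r>0$, the set $\{s:\epsilon_s\ge r\}$ is $r$-separated, and each point of $S$ is within $r$ of it.

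By (5), each heavy $H$ is thus within $4r_H$ of a center $s$ with $\epsilon_s\ge r_H$. A given center serves at most $C$ cells of each level. Summing over levels,

$$b(P)\le C\sum_{s:\ \mathrm{dist}(s,P)\le4r_P}\min(1,\epsilon_s/r_P)^\eta.$$

At most $C$ terms have $\epsilon_s\ge r_P$. Let $b'(P)$ be the contribution of the others. Each $s$ occurs in $b'(P)$ for at most $C$ cells of each level with $r_P>\epsilon_s$, so it contributes at most $C$ to $\sum_Pb'(P)$. □

Define the truncated energy

$$\mathcal E_t(f)=\sum_er_e^{-1}\min(1,\tau_e/t)^{1-\gamma}\,\Delta_e(f)^2.$$

**Proposition 4.2** (Truncated energy of a family)**.** *Let $t,S$ satisfy (5). If $\sum_{j=1}^qf_jf_j^\top\preceq\Gamma$, then $\sum_{j=1}^q\mathcal E_t(f_j)\le C(q+|S|)$.*

*Proof.* *Step 1: separating scales.* For $l\in\mathbb Z$, let $\Phi_l$ be a feature map into a Hilbert space $\mathcal H_l$ with

$$\langle\Phi_l(x),\Phi_l(y)\rangle=\frac1{r_l}\int_{r_{l-1}}^{r_l}e^{-|x-y|^2/\rho^2}d\rho.\tag{6}$$

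Since $\int_0^\infty(1-e^{-u^2/\rho^2})d\rho=\sqrt\pi\,|u|$, every $\zeta\perp\mathbf 1$ satisfies

$$\sum_lr_l\Big\|\sum_x\zeta(x)\Phi_l(x)\Big\|^2=2\sqrt\pi\,\zeta^\top\Gamma\zeta\ge\sum_j\langle f_j,\zeta\rangle^2.$$

Hence some contraction $T:\bigoplus_l\mathcal H_l\to\mathbb R^q$ maps $(\sqrt{r_l}\sum_x\zeta(x)\Phi_l(x))_l$ to $(\langle f_j,\zeta\rangle)_j$ for all such $\zeta$. Its restrictions $T_l$ to $\mathcal H_l$ satisfy $\|T_l\|\le1$ and $\sum_l\|T_l\|_{\mathrm{HS}}^2\le q$. With $\mathbf f=(f_1,\dots,f_q)$,

$$\mathbf f(x)-\mathbf f(y)=\sum_l\sqrt{r_l}\;T_l\big(\Phi_l(x)-\Phi_l(y)\big).\tag{7}$$

*Step 2: localizing.* For $P\in\mathcal D_l$ consider the vectors

$$\Phi_l(x)\quad\text{and}\quad r_l\,\frac{\Phi_l(x)-\Phi_l(y)}{|x-y|},\qquad x\in P,\ y\in X,\ 0<|x-y|\le6r_l.$$

Let $\xi_P$ maximize $\|T_l\xi\|$ among them, and put $p(P)=\|T_l\xi_P\|^2$.

The directional derivatives of (6) of order $i\le2$ are bounded by an absolute constant times $r_l^{-i}e^{-|x-y|^2/(2r_l^2)}$. Difference quotients are averages of such derivatives along segments, so

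$$|\langle\xi_P,\xi_{P'}\rangle|\le C\exp\big(-c\,\mathrm{dist}(P,P')^2/r_l^2\big),\qquad P,P'\in\mathcal D_l.$$

By the cell count, this Gram matrix has bounded absolute row sums, and hence bounded norm. Thus $\sum_{P\in\mathcal D_l}p(P)\le C\|T_l\|_{\mathrm{HS}}^2$. Over all levels together,

$$p(P)\le C,\qquad\sum_Pp(P)\le Cq.\tag{8}$$

*Step 3: summing over links.* Let $p_l(x)$ be the value of $p$ on the cell of level $l$ containing $x$. Suppose $x$ and $y$ lie in the two cells of a link of level $k$, so that $|x-y|\le6r_k$. In (7), use the triangle inequality for $l<k$ and the difference quotients for $l\ge k$. This gives

$$r_k^{-1/2}|\mathbf f(x)-\mathbf f(y)|\le6\sum_l2^{-|l-k|}\big(p_l(x)^{1/2}+p_l(y)^{1/2}\big).$$

As $\eta<1$, Cauchy–Schwarz yields

$$r_k^{-1}|\mathbf f(x)-\mathbf f(y)|^2\le C\sum_l4^{-\eta|l-k|}\big(p_l(x)+p_l(y)\big).$$

Average over each link and sum. Both cells $Q$ of a link $e$ satisfy $\min(1,\tau_e/t)^{1-\gamma}\le\omega(Q)$, so

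$$\sum_j\mathcal E_t(f_j)\le C\sum_{k,l}4^{-\eta|l-k|}\sum_{Q\in\mathcal D_k}\omega(Q)\,(p_l)_Q\le C\sum_Pp(P)\big(1+b(P)\big).$$

In the last step, the terms with $k\le l$ give $b(P)$. Those with $k>l$ involve the unique ancestor of $P$ at level $k$ and are bounded by a geometric series. By Lemma 4.1 and (8), the right side is at most $C\sum_Pp(P)+C\sum_Pb'(P)\le C(q+|S|)$. □

**Theorem 4.3** (The kernel dominates the graph on average)**.** *For every ReLU kernel and every $2\le K\le n$,*

$$\sum_{j=2}^K\mu_j^\gamma\,E(v_j)^2\le CK.$$

*Each term of this sum is at least $c$.*

*Proof.* The lower bound is Theorem 3.3. For the upper bound we first show that

$$u^\gamma E(f)^2\le C\|f\|^2+u\,\mathcal E_u(f)\qquad\text{for all }u>0.\tag{9}$$

The links with $\tau_e\le u$ contribute at most $u\,\mathcal E_u(f)$ to the left side. For any other link, both cells have $\tau(Q)>u$, and

$$n_e\tau_e^{-\gamma}\Delta_e(f)^2\le2\sum_{Q\in e}\tau(Q)^{-\gamma}\|f\mathbb 1_Q\|^2.$$

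Along the cells containing a fixed sample, $\tau$ grows by a factor of at least $4$ per level. These links therefore have total energy at most $Cu^{-\gamma}\|f\|^2$, which proves (9).

Take $t$ and $S$ from Lemma 2.4. Theorem 3.3 gives $\lambda_K\ge c\mu_K^{-\gamma}$, so $t\le C\mu_K$. Hence $\mathcal E_{\mu_j}\le C\mathcal E_t$ for $2\le j\le K$, and (9) yields

$$\mu_j^\gamma E(v_j)^2\le C+C\,\mathcal E_t\big(\sqrt{\mu_j/\kappa}\;v_j\big).$$

Since $\sum_{j=2}^K(\mu_j/\kappa)v_jv_j^\top\preceq\Gamma$ and $|S|<K$, Proposition 4.2 completes the proof. □

**Corollary 4.4** (Spectral equivalence outside few modes)**.** *For every $\varepsilon\in(0,1)$ there is a subspace $\mathcal W\subseteq\mathbb R^n$ with $\dim(\mathcal W\cap V_K)\ge(1-\varepsilon)K$ for all $K$, on which*

$$c\,f^\top\Theta^{-\gamma}f\le f^\top Lf\le\frac{C\log(2/\varepsilon)}{\varepsilon}\,f^\top\Theta^{-\gamma}f.$$

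*Proof.* Let $q=\lceil\log_2(8/\varepsilon)\rceil$. For $p\ge1$ let $\mathcal V_p=\mathrm{span}\{v_j:2^{p-1}<j\le\min(2^p,n)\}$. By Theorem 4.3, the generalized eigenvalues of $L$ relative to $\Theta^{-\gamma}$ on $\mathcal V_p$ sum to at most $C2^p$. So $E(f)^2\le C2^qf^\top\Theta^{-\gamma}f$ on a subspace of codimension at most $2^{p-q}$ in $\mathcal V_p$.

Impose on this subspace the conditions $v_j^\top Lf=0$ for $j\le2^{p-q}$, and call the result $\mathcal W_p$. Put $\mathcal W=\mathrm{span}(\mathbf 1)\oplus\bigoplus_p\mathcal W_p$. The codimension of $\mathcal W\cap V_K$ in $V_K$ is at most $\sum_{p\le\lceil\log_2K\rceil}2^{p-q+1}\le\varepsilon K$.

The spaces $\mathcal W_p$ are mutually orthogonal for $\Theta^{-\gamma}$. They are also orthogonal for $L$ whenever their indices differ by at least $q$. For $f=\sum_pf_p$ with $f_p\in\mathcal W_p$, it follows that $E(f)^2\le2q\sum_pE(f_p)^2\le Cq2^qf^\top\Theta^{-\gamma}f$. The lower bound is Theorem 3.3. □

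**Corollary 4.5** (Eigenvalues and eigenspaces)**.** *For $2\le j\le K\le n$,*

$$c\,\mu_j^{-\gamma}\le\lambda_j\le\frac{CK}{K-j+1}\,\mu_K^{-\gamma}.$$

*For $1\le j<n$ and $3\le K\le n$,*

$$s_j(V_K)^2\le\frac{C\lambda_j}{\lambda_{\lceil K/2\rceil}},\qquad N_j(V_K)\ge K\Big(1-\frac{C\lambda_K}{\lambda_{j+1}}\Big).$$

*Proof.* The lower bound on $\lambda_j$ follows from Theorem 3.3. By Ky Fan's principle and Theorem 4.3,

$$(K-j+1)\lambda_j\le\sum_{i\le K}\lambda_i\le\sum_{i\le K}E(v_i)^2\le CK\mu_K^{-\gamma}.$$

A unit vector $u\in\mathrm{span}(U_j)$ satisfies $\|(I-\Pi_{V_K})u\|^2\le\mu_K^\gamma u^\top\Theta^{-\gamma}u\le C\mu_K^\gamma\lambda_j$, and $\mu_K^\gamma\le C/\lambda_{\lceil K/2\rceil}$. Finally,

$$K-N_j(V_K)=\sum_{i\le K}\|(I-\Pi_{U_j})v_i\|^2\le\sum_{i\le K}\frac{E(v_i)^2}{\lambda_{j+1}}\le\frac{CK\lambda_K}{\lambda_{j+1}}.\qquad\square$$

**Remark 4.6.** Spectral bias was described in [13], where kernel eigenvectors serve as an empirical substitute for frequency on real data. The eigenfunctions of the tangent kernel are known for the uniform measure on a sphere [4, 14]. The closest result for uneven data is that of Basri et al. [15], who determine them for piecewise constant densities on the circle. In [16], uneven data are handled by reweighting the loss. The results of [17, 18] allow general data but concern eigenvalues.

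Counting eigenvalues by adaptive partitions goes back to Birman and Solomyak [19]. Versions for singular measures are in [20, 21], and our heavy cells are in that tradition. Graph approximations of Matérn kernels [22] rest on the spectral convergence of graph Laplacians. We know of no earlier two-sided comparison between the eigenvectors of a ReLU kernel and a graph energy on arbitrary samples.

## 5. Coverage and its limits

### 5.1. How many neurons cover the low frequencies?

We use a form of the Batson–Spielman–Srivastava theorem [23] due to Cohen, Nelson and Woodruff [24, Sec. 4]. Given a matrix $Y$, $k\ge1$ and $\delta\in(0,\frac12)$, one can compute in polynomial time a diagonal matrix $\Sigma$ with $O(k/\delta^2)$ nonzero entries such that

$$\|Y^\top\Sigma^2Y-Y^\top Y\|_2\le\delta\big(\|Y\|_2^2+\|Y\|_F^2/k\big).\tag{10}$$

The idea of tying the number of features to the effective dimension of a kernel is from [25].

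**Proposition 5.1** (Selecting gates)**.** *Let $t>0$ and $\emptyset\ne S\subseteq X$. With an expected polynomial number of arithmetic operations, one can find a ReLU layer of width at most $C\big(|S|+t^{-1}\sum_x\mathrm{dist}(x,S)\big)$ such that $\|(I-\Pi_Z)f\|^2\le Ct^\gamma E(f)^2$ for all $f$.*

*Proof.* We first reduce to polynomially many gates. Let $L_*$ be the Laplacian with weights $1/|x_i-x_j|$. With probability at least $\frac12$, a Gaussian $w$ satisfies $|\langle w,x_i-x_j\rangle|\ge|x_i-x_j|/n^2$ for all pairs. By (2), $\Gamma_w^{-1}$ is the Laplacian of the path through the sorted projections, with reciprocal gaps as weights. On this event $\Gamma_w^{-1}\preceq n^2L_*$. Hence $\Gamma\succeq\mathbb E\,\Gamma_w\succeq L_*^{-1}/(2n^2)$, and

$$\mathrm{tr}(\Gamma^{-1}\Gamma_w)\le2n^2\sum_{i<j}\frac{|\langle w,x_i-x_j\rangle|}{|x_i-x_j|}.$$

So $\mathbb E\|\Gamma^{-1/2}\Gamma_w\Gamma^{-1/2}\|_F^2\le n^8$. By Chebyshev's inequality, the mean $\Gamma'$ of $O(n^8)$ independent copies of $\sqrt{\pi/2}\,\Gamma_w$ satisfies $\frac12\Gamma\preceq\Gamma'\preceq\frac32\Gamma$ with probability at least $\frac12$. Repeat until it does. Then $\Gamma'=\sum_ia_ia_i^\top$ for polynomially many multiples $a_i$ of centered gates.

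Apply (10) to the matrix with rows $a_i^\top(\Gamma+tI)^{-1/2}$, taking $\delta=\frac1{12}$ and $k=\lceil\mathrm{tr}\,\Gamma(\Gamma+tI)^{-1}\rceil$. Lemma 2.5 gives $k\le|S|+t^{-1}\sum_x\mathrm{dist}(x,S)$. We obtain a reweighted sum $\Gamma''$ of $O(k)$ terms with

$$\Gamma''\succeq\Gamma'-\tfrac14(\Gamma+tI)\succeq\tfrac14(\Gamma-tI).$$

On a finite sample each gate is a scaled difference of two ReLU neurons. Let the layer consist of these neurons for the selected gates.

The residual $\zeta=(I-\Pi_Z)f$ is orthogonal to $\mathbf 1$ and to the selected gates. Thus $\Gamma''\zeta=0$ and $\zeta^\top\Gamma\zeta\le t\|\zeta\|^2$. Jensen's inequality gives $\zeta^\top\Gamma^\gamma\zeta\le t^\gamma\|\zeta\|^2$, and by Theorem 3.3,

$$\|\zeta\|^4=(\zeta^\top f)^2\le(\zeta^\top\Gamma^\gamma\zeta)(f^\top\Gamma^{-\gamma}f)\le Ct^\gamma\|\zeta\|^2E(f)^2.\qquad\square$$

**Theorem 5.2** (Coverage at near-linear width)**.** *For $1\le K<n$ and $\varepsilon\in(0,1)$, one can find in expected polynomial time a ReLU layer of width at most $C\varepsilon^{-2/\gamma}K\log(en/K)$ such that*

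$$\|(I-\Pi_Z)f\|\le\varepsilon\,\frac{E(f)}{\sqrt{\lambda_{K+1}}}\qquad\text{for all }f.$$

*In particular $s_K(Z)\le\varepsilon$.*

*Proof.* Let $t_0$ and $S$ be given by Lemma 2.4 for the index $K+1$. Assign to $x\notin S$ the level $k$ with $4r_k<\mathrm{dist}(x,S)\le16r_k$. By (5), the cell $Q\ni x$ of that level has $|Q|r_k\le t_0$. At most $CK$ cells of each level occur, so each level contributes at most $CKt_0$ to $\sum_x\mathrm{dist}(x,S)$.

Levels with $r_k>t_0$ do not occur, and those with $r_k\le Kt_0/n$ contribute at most $16Kt_0$ together. The sum is therefore at most $CKt_0\log(en/K)$. Apply Proposition 5.1 with $t=c\,(\varepsilon^2/\lambda_{K+1})^{1/\gamma}$. □

Any feature matrix with $s_K(Z)<1$ has rank at least $K$, so for fixed $\varepsilon$ the width is optimal up to the logarithm. The guarantee of [1, Thm. 5.10] is quadratic in $K$, involves a variation norm of the eigenvectors, and assumes an oracle for a nearly best neuron. On regular samples our graph also controls the usual neighborhood graph, and the logarithm disappears.

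**Corollary 5.3** (Neighborhood graphs)**.** *Let $X$ be $1$-separated, with $|X\cap B(x,r)|\ge r^m/A$ for $x\in X$ and $r\le\mathrm{diam}\,X$. Let $L_0$ be the Laplacian of the unweighted graph joining samples at distance at most $A$. Assume the Poincaré inequality*

$$\min_{a\in\mathbb R}\sum_{y\in X\cap B(x,r)}(f(y)-a)^2\le Ar^2\sum_{\text{edges }yy'\text{ in }B(x,Ar)}(f(y)-f(y'))^2$$

*for all $f$, $x\in X$ and $r\ge1$. Then for every $K\le n$ and $\varepsilon\in(0,1)$, a layer of width $C\varepsilon^{-2/\gamma}K$ has coverage gap at most $\varepsilon$ for the $K$ lowest eigenvectors of $L_0$.*

*Proof.* Let $\rho=(n/(AK))^{1/m}$, which is at most $\mathrm{diam}\,X$. If $\rho<1$, then $n<AK$, and $n$ neurons span $\mathbb R^n$ [1, Thm. 5.1]. Otherwise, a maximal $\rho$-separated set $S$ satisfies $K\le|S|\le CK$. The tents $(1-3|x-s|/\rho)_+$, $s\in S$, have disjoint supports and $L_0$-Rayleigh quotients at most $C\rho^{-2}$. So every unit $f$ in the span of the $K$ lowest eigenvectors has $f^\top L_0f\le C\rho^{-2}$.

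Links occur only when $\frac16\le r_k\le3\,\mathrm{diam}\,X$. At those levels $\tau_e\ge cr_k^{m+1}$, by the third property of cells. Moreover, $n_e\Delta_e(f)^2\le2\sum_{y\in P\cup Q}(f(y)-a)^2$ for $e=\{P,Q\}$ and any $a$. Taking $a=0$, or using the Poincaré inequality, and summing with bounded overlap gives

$$E(f)^2\le C\sum_kr_k^{-\gamma(m+1)}\min(1,r_k^2/\rho^2)\le C\rho^{-\gamma(m+1)}.$$

Apply Proposition 5.1 with $t=c\,\varepsilon^{2/\gamma}\rho^{m+1}$, using $\sum_x\mathrm{dist}(x,S)\le n\rho$. □

### 5.2. What no graph can do

Here $\Theta=\Gamma$, and $L'$ is the Laplacian of an arbitrary weighted graph on the sample.

**Theorem 5.4** (Exceptional modes are unavoidable)**.** *Let $0<\gamma\le1$ and $X=\{1,\dots,N\}^2\times\{-1,0,1\}$, a sample of dimension $(2,27)$. If $\Gamma^{-\gamma}\preceq L'\preceq B\,\Gamma^{-\gamma}$, then $B\ge c\,n^{\gamma/2}$.*

*Proof.* Let $f$ be the third coordinate. For $\zeta\perp\mathbf 1$ and a unit vector $w$, we have $\sum_x\zeta(x)\langle w,x\rangle=\int\zeta^\top h_{w,b}\,db$. The integrand vanishes outside an interval of length $CN$. Cauchy–Schwarz and averaging over $w$ give $(\zeta^\top f)^2\le CN\zeta^\top\Gamma\zeta$. Thus $f^\top\Gamma^{-1}f\le CN$, and $f^\top\Gamma^{-\gamma}f\le Cn^{1-\gamma/2}$ by (1).

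The vector $u=3|f|-2$ equals $(1,-2,1)$ on each vertical triple. An ordered pair of triples at horizontal distance $R$ contributes

$$-\sqrt{R^2+4}+4\sqrt{R^2+1}-3R=O\big((1+R)^{-3}\big)$$

to $u^\top\Gamma u$. This is summable over $\mathbb Z^2$, so $u^\top\Gamma u\le Cn$. Since $u\perp\mathbf 1$ and $\|u\|^2=2n$, Jensen's inequality gives $u^\top\Gamma^{-\gamma}u\ge cn$. Taking absolute values does not increase a graph energy. Hence

$$cn\le u^\top L'u\le9f^\top L'f\le CBn^{1-\gamma/2}.\qquad\square$$

**Theorem 5.5** (The range of exponents is sharp)**.** *Let $m>1$ and $2/(m+1)\le\gamma\le1$. There are $A$ and arbitrarily large samples of dimension $(m,A)$ with the following property. If $\Gamma^{-\gamma}\preceq L'$ and $\sum_{j=2}^K\mu_j^\gamma v_j^\top L'v_j\le BK$ for all $K$, then $B\ge c\log n$.*

*Proof.* Let $d=\lfloor m\rfloor+1$, $b=2^d\ge4$ and $\rho=b^{-1/m}<\frac12$. Put

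$$X_N=\Big\{\sum_{l=1}^N\rho^l\epsilon_l:\ \epsilon_l\in\{0,1\}^d\Big\},\qquad n=b^N.$$

Two points whose digits first differ at position $l$ are at distance comparable to $\rho^l$. So $X_N$ has dimension $(m,A)$ with $A$ independent of $N$. Let $w_{ij}$ be the weights of $L'$. We estimate $\mathcal I=\sum_{i<j}w_{ij}|x_i-x_j|^2$ from both sides.

*Upper bound.* We claim that for $x\ne x'$ in $X_N$, the function $y\mapsto(|x-y|-|x'-y|)/|x-x'|$ has variance at least $c$ under the uniform measure on $X_N$. It is bounded by $1$ and takes the values $-1$ and $1$ at $x$ and $x'$. So the claim could fail only along a sequence with $N\to\infty$.

The uniform measures converge weakly to a nonatomic measure whose support $\mathcal C$ is a product of $d$ Cantor sets. Pass to a subsequence along which $x$, $x'$ and $e=(x-x')/|x-x'|$ converge. If the limits of $x$ and $x'$ differ, the limit function is constant on $\mathcal C$ and takes both values $\pm1$, which is absurd. If they coincide, then $\langle e,x-y\rangle/|x-y|$ equals a constant $a$ on $\mathcal C\setminus\{x\}$. The polynomial $\langle e,x-y\rangle^2-a^2|x-y|^2$ then vanishes on a product of infinite sets, although it is nonzero because $d\ge2$. This proves the claim.

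The claim says that $\|\Gamma(e_x-e_{x'})\|^2\ge cn|x-x'|^2$. Summation by parts now gives

$$cn\,\mathcal I\le\mathrm{tr}(L'\Gamma^2)=\sum_{j\ge2}\mu_j^{2-\gamma}\big(\mu_j^\gamma v_j^\top L'v_j\big)\le2B\sum_{j\ge2}\mu_j^{2-\gamma}\le2B(\mathrm{tr}\,\Gamma)^{2-\gamma}.$$

Since $\mathrm{tr}\,\Gamma\le Cn$, we get $\mathcal I\le CBn^{1-\gamma}$.

*Lower bound.* For $0\le l\le N$, let $\mathcal Q_l$ be the partition of $X_N$ by the first $l$ digits. Let $l\ge1$. Lemma 2.5, with one center in each class of $\mathcal Q_{l-1}$, gives $\mu_j\le Cn\rho^lb^{-l}=Cn\rho^{l(m+1)}$ for $j>b^l/2$. By Ky Fan's principle,

$$\sum_{Q\in\mathcal Q_l}\mathbb 1_Q^\top L'\mathbb 1_Q\ge\frac n{b^l}\sum_{j=2}^{b^l}\mu_j^{-\gamma}\ge c\,n^{1-\gamma}\rho^{-l\gamma(m+1)}\ge c\,n^{1-\gamma}\rho^{-2l}.$$

The left side is twice the total weight of the edges cut by $\mathcal Q_l$. Multiply by $\rho^{2l}$ and sum over $l$. The edge $ij$ receives a total coefficient of at most $C|x_i-x_j|^2$, so $\mathcal I\ge cNn^{1-\gamma}$. Hence $B\ge cN$. □

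**Remark 5.6.** Both obstructions have classical relatives. The map $f\mapsto|f|$ does not act on Sobolev spaces of high order [26], and the Gagliardo seminorm diverges logarithmically at order one [27]. In Theorem 5.4 the kernel learns a linear function across a thin layer of data much faster than its absolute value, and no graph energy can express that preference.

## 6. Concluding remarks

**Remark 6.1** (The choice of graph, and open questions)**.** Alignment of eigenvectors alone would not single out a graph, since every orthonormal basis containing $\mathbf 1/\sqrt n$ is an eigenbasis of a slightly perturbed complete graph. Theorems 3.3 and 4.3 also match the eigenvalues to the learning rates. Any Laplacian $L'\succeq\Theta^{-\gamma}$ has $\lambda_{2K}(L')\ge c\lambda_K$ for $2K\le n$, by Corollary 4.5. Among such graphs, ours thus has the smallest spectrum, up to constants and a doubling of the index. By [23] it can be replaced by a graph with $O(n)$ edges without affecting either theorem.

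Our statements about training concern the kernel regime, and our constants grow rapidly with $m$. We do not know whether the logarithm in Theorem 5.2 is necessary, or whether the endpoint $\gamma=2/(d+1)$ is attainable for all samples in $\mathbb R^d$ when $d\ge2$. The examples of Theorem 5.5 have $m<d$.
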